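# Deconvolution and Unmixing of Unnormalized Models under Unknown Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Densities with a polynomial energy can be learned from clean data by score matching, although their partition functions are intractable. This paper treats data corrupted by additive Gaussian noise of unknown covariance. First, we show that for every fixed even degree of at least four, the energy and the noise covariance can be recovered together, in polynomial time and at the parametric rate. The result holds throughout the interior of the natural parameter space and assumes no independence, sparsity or rapid mixing. Second, we give a polynomial-time algorithm for mixtures of a fixed number of such models, each with its own unknown noise, without any separation assumption.

## 1 Introduction

Many models of high dimensional data specify a density only up to a constant. A basic example is the polynomial exponential family $p(x)\propto e^{P(x)}$, which contains continuous Markov random fields [RMVL21] and densities with exponentially many modes. Evaluating its likelihood is NP-hard in the worst case, yet score matching [Hyv05] fits it by least squares and loses only polynomial factors in statistical efficiency [PRS+23]. Lyu [Lyu09] placed score matching in a wider setting. He related its objective to the derivative of the KL divergence along the *scale space* of Gaussian-smoothed densities. He also showed that the gradient may be replaced by other linear operators, whose adjoints turn the objective into an expectation over the data.

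Two problems arise when the samples are noisy. The first is *blind deconvolution*: we observe $Y=X+W$, where $X\sim p$ and $W$ is Gaussian with unknown covariance. If the covariance were known, polynomial estimating equations could be corrected for it [Ste89, Nak90]. When it is unknown, nonparametric rates are logarithmic even in one dimension [Mat02, BM05]. Efficient algorithms in high dimension use special structure, such as independent sources [AGMS12] or a tree-shaped graph [KHC19, KSC20]. For Ising models on general graphs, [GKK19] takes the flip rate as known. To our knowledge, neither a polynomial running time nor a polynomial sample bound has been established for general polynomial energies.

The second problem appears when the data come from several sources, each with its own noise. Gaussian sources absorb the noise, and their mixtures are learnable [MV10, BS10]. For unnormalized sources, the estimator of [MH19] is consistent on clean data, but it has no running time guarantee and does not recover the weights. See also [SS26] on mixtures of exponential families. With noise, even the unnormalized density of a component is a high dimensional integral.

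We solve both problems in polynomial time by combining Lyu's two ideas. Moving through the scale space transforms the operators that annihilate a density in an explicit way, and their adjoints let us test them on moments. We prove that a convex relaxation of these tests locates the unknown noise. We then use the same operators to split a mixture into its components before any parameter has been estimated.

Section 2 sets up the model and the operators. Section 3 treats a single source, Section 4 treats mixtures, and Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Background

Fix an even integer $r\ge4$. Let $P$ be a polynomial of degree $r$ on $\mathbb R^d$ with $P(0)=0$, and let $P_r$ be its homogeneous part of degree $r$. Let $X$ have density $p\propto e^P$, and let $W\sim N(0,\Sigma)$ be independent of $X$. The covariance $\Sigma$ may be singular. We write $\theta=(P,\Sigma)$, and $q=q_\theta$ for the density of $Y=X+W$.

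Throughout, $\|\cdot\|$ is the Euclidean norm of a list of coefficients. For $B\ge2$, define the convex set

$$\Theta_B=\{\theta:\ \|\theta\|\le B,\quad \Sigma\succeq0,\quad P_r(x)\le-|x|^r/B\ \text{ for all }x\}.$$

If $P_r$ is not negative definite, then adding any positive multiple of $|x|^r$ to $P$ makes $e^P$ nonintegrable. As $B$ grows, the energies allowed by $\Theta_B$ therefore exhaust the interior of the natural parameter space.

A *constant* depends only on $r$ and, in Section 4, on the bound $k$ on the number of components. The letter $K$ stands for $(dB)^C$, where the constant $C$ may change between occurrences. When an algorithm uses $K$ as a threshold, it uses the value supplied by the proof. All polynomials and operators have constant degree, and hence at most $K$ coefficients. Running times count real arithmetic operations and square roots.

**Lemma 1.** *Let $\theta\in\Theta_B$.*

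*(a) Moments of $X$ and $Y$ of constant order are bounded by $K$ and are $K$-Lipschitz on $\Theta_B$.*

*(b) We have $|\nabla P_r(x)|\ge|x|^{r-1}/B$. Every unit vector is a positive multiple of $\nabla P_r(x)$ for some unit $x$.*

*(c) There is a unit vector $x_0$ with $\nabla^2P_r(x_0)\preceq-I/B$.*

Our algorithms see the data only through moments. A linear functional $\hat E$ on polynomials is *$\delta$-accurate* for a density if it matches each of its moments within $\delta$, up to a sufficiently large constant order. By Lemma 1(a) and Chebyshev's inequality, the empirical mean over $K/\delta^2$ samples is $\delta$-accurate with probability $0.99$.

### 2.1 Generalized scores in the scale space

We use operators $L=\sum c_{\alpha\beta}x^\alpha\partial^\beta$. The degree of $L$ is the largest $|\alpha|+|\beta|$ that occurs, and $L^+$ is its adjoint. For a sufficiently large constant $m$, let

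$$\mu(L)=\Big(\int x^\alpha Lq\Big)_{|\alpha|\le m},\qquad \hat\mu(L)=\big(\hat E[L^+x^\alpha]\big)_{|\alpha|\le m}.$$

Since $q$ is a Schwartz function, integration by parts shows that a $\delta$-accurate functional satisfies

$$\|\hat\mu(L)-\mu(L)\|\le K\delta\|L\|.\tag{1}$$

For any symmetric matrix $V$, the operators $x_i+(V\nabla)_i$ commute with one another. The substitution $x\mapsto x+V\nabla$, $\nabla\mapsto\nabla$ defines an automorphism $\tau_V$ of the algebra of operators, and $\tau_V\tau_{V'}=\tau_{V+V'}$. Here $x+\Sigma\nabla$ is the posterior mean operator of [Miy61, RS07], one of the examples in [Lyu09].

For a polynomial $Q$, write $[Q]=(Qp)*N(0,\Sigma)$, so that $q=[1]$. Define

$$S(L)=e^{-P}\tau_{-\Sigma}(L)e^P,\qquad A_i(\theta)=\partial_i-(\partial_iP)(x+\Sigma\nabla).$$

In the first formula the operator is applied to the function $e^P$. Thus $S(L)$ is a polynomial of degree at most $(r-1)\deg L$.

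**Lemma 2.** *For every operator $L$ and polynomial $Q$,*

$$L[Q]=[e^{-P}\tau_{-\Sigma}(L)(Qe^P)].$$

*In particular, $Lq=[S(L)]$ and $A_i(\theta)[Q]=[\partial_iQ]$. For each constant $D$ and each $|\beta|\le D$, there is an operator $M_\beta$ of constant degree and norm at most $K$ such that $M_\beta[Q]=Q_\beta q$ whenever $\deg Q\le D$. Here $Q_\beta$ is the coefficient of $x^\beta$.*

The generalized score $Lq/q$ is therefore the posterior mean of $S(L)(X)$. Moreover, $S(L)_\beta=\int M_\beta Lq=\int(M_\beta^+1)Lq$. For operators of a given constant degree and large enough $m$, this gives

$$S(L)=\Gamma\mu(L),\qquad\|\Gamma\|\le K,\tag{2}$$

where the linear map $\Gamma$ depends on $\theta$ but not on $L$.

## 3 Deconvolution with Unknown Noise

The true parameter satisfies $A_i(\theta)q=0$ for all $i$. These equations are linear in $P$ when $\Sigma$ is known. When it is unknown, they form a polynomial system in many variables, which can nevertheless be solved efficiently.

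**Theorem 1.** *Let $\theta\in\Theta_B$ and $\delta\le1/K$. Given $B$, $\delta$ and a $\delta$-accurate functional for $q_\theta$, one can compute $\hat\theta=(\hat P,\hat\Sigma)$ with $\|\hat\theta-\theta\|\le K\delta$, in time polynomial in $d$, $B$ and $\log(1/\delta)$.*

*Consequently, for $0<\varepsilon<1$, polynomial time and $K/\varepsilon^2$ noisy samples suffice to ensure, with probability $0.99$, that $\|\hat\theta-\theta\|\le\varepsilon$ and that $\hat p\propto e^{\hat P}$ is within $\varepsilon$ of $p$ in total variation.*

Put $g=\nabla P$ and $H=\nabla^2P$. A *candidate* $\theta'=(P',\Sigma')$ consists of any polynomial of degree at most $r$ with $P'(0)=0$ and any symmetric matrix. Let $\Delta=\Sigma'-\Sigma$, and for a polynomial $f$ define the polynomial

$$\mathcal Uf=e^{-P}f(x+\Delta\nabla)e^P.$$

We apply $\mathcal U$ to arrays entry by entry. The proof uses two of its properties.

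**Lemma 3.** *For every polynomial $f$,*

$$\partial_j\mathcal Uf=\mathcal U\partial_jf+\sum_{l=1}^{r-1}\frac1{l!}\big\langle\nabla^lg_j,\ \mathcal U(\Delta\nabla)^{\otimes l}f\big\rangle.$$

**Lemma 4.** *The derivative of $\theta'\mapsto\mathcal U\nabla P'$ at $\theta$ in the direction $(R,V)$ is $\nabla(R+h_V)$, where*

$$h_V=\tfrac12\big(g^TVg+\operatorname{tr}(VH)\big).$$

*Its norm is at least $\|(R,V)\|/K$.*

*Proof.* [Theorem 1] Let $F(\theta')=(\mu(A_i(\theta')))_{i\le d}$, and define $\hat F$ in the same way from $\hat\mu$. Both are polynomial maps of constant degree. Their coefficients are at most $K$ and differ by at most $K\delta$, and $F(\theta)=0$. By (2), with $\Gamma$ applied to each block,

$$e:=g-\mathcal U\nabla P'=\Gamma F(\theta').\tag{3}$$

**The convex program.** Consider linear functionals $\Lambda$ on real polynomials in $\theta'$, up to a sufficiently large even constant degree, such that

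$$\Lambda1=1,\qquad\Lambda(f^2)\ge0,\qquad\Lambda\big((B^2-\|\theta'\|^2)f^2\big)\ge0$$

whenever the degrees permit. Minimize $\Lambda\|\hat F\|^2$ to additive accuracy $\delta^2$. This semidefinite program has size at most $K$, and its feasible set has radius at most $K$. The uniform distribution on a small cube is feasible with margin $1/K$. The ellipsoid method therefore solves the program in the stated time. Evaluation at $\theta$ is feasible, so the solution satisfies $\Lambda\|\hat F\|^2\le K\delta^2$.

For an array $v$ of complex polynomials in the real variables $\theta'$, let $|v|_\Lambda=(\Lambda|v|^2)^{1/2}$. This is a seminorm that obeys the Cauchy–Schwarz inequality. Inequalities between Hermitian forms with fixed coefficients remain valid under $\Lambda$. By the last constraint, multiplication by an entry of $\theta'$ or $\Delta$ increases the seminorm by a factor of at most $K$.

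For an array $N(x)=\sum_\alpha N_\alpha x^\alpha$ that also depends polynomially on $x$, and for $t\ge1$, put

$$|N|_t=\sum_\alpha t^{|\alpha|}|N_\alpha|_\Lambda.$$

Equation (3) gives $|e|_1\le K\delta$. We will deduce that $|\Delta|_\Lambda$ is small.

**A recursion.** For $n\ge0$, define

$$N_n=\mathcal U\big((\Delta\nabla)^{\otimes n}\nabla P'\big),\qquad M_n=\mathcal U\big(\nabla\otimes(\Delta\nabla)^{\otimes n}\nabla P'\big).$$

Matrices act on the first index. Then $N_0=g-e$, $N_{n+1}=\Delta M_n$, and $N_n=0$ for $n\ge r$. The term $l=1$ in Lemma 3 is $H\Delta M_n$, so

$$(I+H\Delta)M_n=\nabla N_n-\sum_{l=2}^{r-1}\frac1{l!}\langle\nabla^lg,N_{n+l}\rangle=:R_n.\tag{4}$$

At real points, $I+H\Delta$ may be singular. We therefore evaluate this polynomial identity at complex points, where $H$ is nearly a purely imaginary definite matrix.

Take $x_0$ from Lemma 1(c), let $H_0=\nabla^2P_r(x_0)$, and choose $\omega\in\mathbb C$ with $\omega^{r-2}=\mathrm i$. Set

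$$t=\delta^{-1/r^2},\qquad\Omega=\{t\omega z:\ z\in\mathbb R^d,\ |z-x_0|\le\kappa\}.$$

On $\Omega$ we have $H=\mathrm it^{r-2}(H_0+Z)$ with $\|Z\|\le K(\kappa+1/t)$. Also $I/K\preceq-H_0^{-1}\preceq BI$. Fix a sufficiently small $\kappa=1/K$. The assumption on $\delta$ then lets us take $t$ larger than any required $K$. For $x\in\Omega$ and every complex vector $v$, we obtain

$$\|H^{-1}\|\le Kt^{2-r},\qquad\operatorname{Im}(v^*H^{-1}v)\ge t^{2-r}|v|^2/K.\tag{5}$$

Fix $x\in\Omega$ and let $u=H^{-1}R_n=(H^{-1}+\Delta)M_n$. Since $\Delta$ is real and symmetric, the Hermitian product $\langle M_n,\Delta M_n\rangle$ has identically zero imaginary part. Hence

$$t^{2-r}|M_n|_\Lambda^2/K\le\Lambda\operatorname{Im}\langle M_n,u\rangle\le|M_n|_\Lambda|u|_\Lambda.$$

Thus $|H^{-1}M_n|_\Lambda\le K|u|_\Lambda$. As $N_{n+1}=u-H^{-1}M_n$, it follows that

$$|N_{n+1}(x)|_\Lambda\le Kt^{2-r}|R_n(x)|_\Lambda\qquad(x\in\Omega).\tag{6}$$

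The quantities $|N|_t$ and $\sup_\Omega|N(x)|_\Lambda$ agree within a factor $K$ that does not depend on $t$. One direction is the triangle inequality. For the other, each Taylor coefficient of $z\mapsto N(t\omega z)$ at $x_0$ involves only a constant number of variables. Interpolation expresses it through values in the ball of radius $\kappa$, with total weight at most $K$. Moving the center to $0$ costs another factor $K$.

Write $a_n=|N_n|_t$. We have $|\nabla N|_t\le Kt^{-1}|N|_t$ and $\deg\nabla^lg\le r-1-l$. Equations (4) and (6) therefore give

$$a_{n+1}\le Kt^{1-r}a_n+Kt^{-1}\sum_{j\ge n+2}a_j.$$

Summing over $n\ge1$ and absorbing the small terms gives $\sum_{j\ge2}a_j\le Kt^{1-r}a_1$. The case $n=0$ then gives $a_1\le Kt^{1-r}a_0$. Since $\deg e\le(r-1)^2$,

$$a_0\le Kt^{r-1}+Kt^{(r-1)^2}\delta\le Kt^{r-1}.$$

Consequently,

$$a_1\le K,\qquad\sum_{j\ge2}a_j\le K/t.\tag{7}$$

**Locating the noise.** Write $\approx$ for equality up to $K/t$ in the seminorm $|\cdot|_1$. Let $G=N_1(0)$, a matrix that depends on $\theta'$ but not on $x$. By (7), $N_1\approx G$ and $N_j\approx0$ for $j\ge2$. Equation (4) with $n=0$ becomes

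$$M_0\approx H(x)(I-G).$$

The matrix $M_0=\mathcal U\nabla^2P'$ is symmetric, so $N_1^T=M_0\Delta$. Therefore

$$G^T\approx H(x)(I-G)\Delta.\tag{8}$$

Take the part of degree $r-2>0$ in $x$ and evaluate it at $x_0$. This gives $H_0(I-G)\Delta\approx0$, and so $(I-G)\Delta\approx0$. Substituting back into (8) gives $G\approx0$, and then $\Delta\approx G\Delta\approx0$.

Every term of $\mathcal U\nabla P'-\nabla P'$ contains an entry of $\Delta$. By (3), it follows that $\nabla P'\approx\nabla P$. The estimate $\tilde\theta=\Lambda\theta'$ thus satisfies

$$\|\tilde\theta-\theta\|\le|\theta'-\theta|_\Lambda\le K\delta^{1/r^2}.$$

**Refinement.** By (3) and Lemma 4, the smallest singular value of the Jacobian $DF(\theta)$ is at least $1/K$. The same kind of bound holds for $D\hat F(\theta')$ when $\delta$ and $\|\theta'-\theta\|$ are at most $1/K$. Starting at $\tilde\theta$, apply the Gauss–Newton step

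$$\theta'\leftarrow\theta'-D\hat F(\theta')^\dagger\hat F(\theta'),$$

where $\dagger$ denotes the pseudoinverse. By Taylor's formula, an error $\rho$ becomes at most $K(\rho^2+\delta)$. After $\lceil\log_2r^2\rceil$ steps it is at most $K\delta$.

Finally, for small enough $\delta$, the energies between $P$ and $\hat P$ are allowed by $\Theta_{2B}$. Along this segment the Hessian of the log partition function is a covariance matrix, bounded by Lemma 1(a). Hence

$$D_{KL}(p\|\hat p)\le K\|\hat P-P\|^2.\tag{9}$$

Taking $\delta=\varepsilon/K$ and applying Pinsker's inequality completes the proof. □

Several comments are in order.

1. For $V=I$, the polynomial $h_V$ is the derivative of the log density along the scale space at scale zero, by Lemmas 1 and 2 of [Lyu09]. Its degree is $2r-2$, which exceeds $r$ exactly when $r>2$. Smoothing therefore moves the density out of the family at first order, and this gives the parametric rate. For $r=2$ the theorem is false, since only the sum of the two covariances is identifiable.

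2. By (9) and Le Cam's two-point argument, the dependence $\varepsilon^{-2}$ is necessary even for clean data.

3. Two coordinates of $X$ are conditionally independent given the rest exactly when no monomial of $P$ contains both. If the nonzero coefficients exceed $2\varepsilon$ in magnitude, thresholding $\hat P$ recovers the Markov graph. The graph may be arbitrary, and the noise may be correlated and polynomially larger than the signal.

4. The convex program is a sum-of-squares relaxation [Las01, Par03]. Turning a low-degree proof into a rounding algorithm follows [BKS14], and [BLMT24] applies this approach to equations satisfied by quantum Gibbs states. Our use of a definite Hessian was suggested by Zhao's connection between the heat flow of $e^P$ and nilpotent Hessians [Zha07]. The argument (4)–(8) uses definiteness only for the true energy at one point, so the program never has to test whether a candidate is integrable.

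## 4 Generalization to Mixtures

Now let $q=\sum_aw_aq_a$ be a mixture of at most $k$ densities $q_a=q_{\theta_a}$, with $\theta_a=(P_a,\Sigma_a)\in\Theta_B$. From here on, $\mu$ and $\hat\mu$ refer to the mixture. The notations $[Q]_a$, $S_a$ and $A_{a,i}$ refer to component $a$.

**Definition 1.** *For $0<\eta\le1/2$, the mixture is* $\eta$-separated *if $w_a\ge\eta$ for all $a$ and $\|\theta_a-\theta_b\|\ge\eta$ for all $a\ne b$.*

We write $K_\eta$ for $(dB/\eta)^C$, with the same convention as for $K$. Mixing measures are compared in the transport distance with cost $\min(1,\|\theta-\theta'\|)$.

**Theorem 2.** *Fix $k$ and $r$, and let $B$ and $0<\varepsilon<1$ be given. There are algorithms with the following guarantees, each holding with probability $0.99$.*

*(i) If $q$ is $\eta$-separated for a given $\eta$, then $K_\eta/\varepsilon^2$ samples and time $(K_\eta/\varepsilon)^C$ suffice to find the number of components, and every $w_a$, $P_a$ and $\Sigma_a$ within $\varepsilon$.*

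*(ii) With no assumption on separation or weights, $(dB/\varepsilon)^C$ samples and time suffice to find a probability measure with at most $k$ atoms within transport distance $\varepsilon$ of the mixing measure.*

We will learn operators that act on each $q_a$ as multiplication by a scalar. Two lemmas provide such operators and a way to recognize them. Both assume that $q$ is $\eta$-separated.

**Lemma 5.** *For $a\ne b$ and every constant integer $s\ge1$, we have $\max_i\|S_a(A_{b,i}^s)\|\ge1/K_\eta$.*

**Lemma 6.** *Let $D$ be a constant, and let $\deg Q\le D$ and $\|Q\|=1$. For each $a$ there is an operator $E$ of constant degree and norm at most $K_\eta$ such that*

$$E[Q]_a=q_a,\qquad E[Q']_b=0\quad\text{for all }b\ne a\text{ and }\deg Q'\le D.$$

Apply Lemma 6 with $D=(r-1)\deg L$ and $Q=S_a(L)/\|S_a(L)\|$. This gives $w_a\|S_a(L)\|=\int(E^+1)Lq$. For operators of a given constant degree and large enough $m$, we obtain

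$$\|S_a(L)\|\le K_\eta\|\mu(L)\|.\tag{10}$$

*Proof.* [Theorem 2] For (i), we show that a $\delta$-accurate functional with $\delta\le1/K_\eta$ yields all weights and parameters within $K_\eta\delta$, in time $(K_\eta/\delta)^C$.

**Reference operators.** Let $E_a$ be given by Lemma 6 with $Q=1$ and $D=0$, and let the constant $D_1$ bound its degree. Let $E'_a$ be given by the same lemma with $Q=1$ and $D=(r-1)D_1$. Define

$$L_{a,i}=A_{a,i}\Big(1-\sum_{b\ne a}E'_b\Big),$$

and let the constant $D_2$ bound its degree. Then

$$L_{a,i}q=0,\qquad L_{a,i}[Q]_a=[\partial_iQ]_a\quad\text{if }\deg Q\le(r-1)D_1.\tag{11}$$

Choose $m$ so that (10) holds up to degree $D_1+D_2$. The algorithm uses only these degree bounds, and does not know the operators.

**Two norms computed from the data.** On operators of degree at most $D_2$, define the Euclidean norm

$$|L|_*^2=\|\hat\mu(L)\|^2+\delta^2\|L\|^2,$$

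and compute an orthonormal basis $(L_j)$. On operators of degree at most $D_1$, define the Euclidean norm

$$|T|_{**}^2=\|T\|^2+\sum_j\|\hat\mu(L_jT)\|^2.$$

By Cauchy–Schwarz, $\|\hat\mu(LT)\|\le|L|_*|T|_{**}$. Let $\lambda_a(T)$ be the constant coefficient of $S_a(T)$. We claim that

$$|E_a|_{**}\le K_\eta,\qquad\|S_a(T)-\lambda_a(T)\|\le K_\eta\delta|T|_{**}.\tag{12}$$

For the first bound, (1) gives $\|\mu(L_j)\|\le K$, so (10) gives $\|S_a(L_j)\|\le K_\eta$. Since $L_jE_aq=w_a[S_a(L_j)]_a$, we have $\|\mu(L_jE_a)\|\le K_\eta$. Passing to $\hat\mu$ adds at most $K_\eta\delta\|L_j\|\le K_\eta$, and there are at most $K$ indices $j$.

For the second bound, (1) and (11) give $|L_{a,i}|_*\le K_\eta\delta$. Hence $\|\mu(L_{a,i}T)\|\le K_\eta\delta|T|_{**}$. The map $Q\mapsto[Q]_a$ is injective by Lemma 2, so (11) gives $S_a(L_{a,i}T)=\partial_iS_a(T)$. Now (10) bounds every nonconstant coefficient of $S_a(T)$, which proves (12).

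**Extracting the components.** Compute an orthonormal basis $(T_j)$ for $|\cdot|_{**}$. The map $\lambda(T)=(\lambda_a(T))_a$ is linear and sends $E_a$ to the $a$-th unit vector, so the vectors $\lambda(T_j)$ span its target space. Consider a basis among them whose determinant has the largest absolute value. By Cramer's rule, every $\lambda(T_j)$ has coordinates in $[-1,1]$ in this basis. By (12), every unit vector then has coordinates of magnitude at most $K_\eta$.

Let $\mathcal T$ consist of all combinations of at most $k$ of the $T_j$, with coefficients in $\delta\mathbb Z\cap[-K_\eta,K_\eta]$. This list has size $(K_\eta/\delta)^C$. For each $a$, it contains an operator $T$ with $\lambda(T)$ within $K\delta$ of the $a$-th unit vector.

By (12), every $T\in\mathcal T$ satisfies $Tq_a=\lambda_a(T)q_a+[Q]_a$ with $\|Q\|\le K_\eta\delta$. Applying another member of $\mathcal T$ multiplies this error by at most $K_\eta$. Thus, for any fixed polynomial expression $\phi$ and any monomial $f$ of constant degree,

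$$\hat E[\phi(T,T')^+f]=\sum_aw_a\,\phi(\lambda_a(T),\lambda_a(T'))\int fq_a+O(K_\eta\delta).\tag{13}$$

Write $J(L)=\hat E[L^+1]$. Call a family of at most $k$ members of $\mathcal T$ *admissible* if every member $T$ and every other member $T'$ satisfy

$$|J((T^2-T)^2)|\le K_\eta\delta,\qquad J(T)\ge\eta/2,\qquad|J(TT')|\le\eta/2.$$

Find a largest admissible family by enumeration.

By (13), the operators approximating the unit vectors form an admissible family. Conversely, the first test forces each $\lambda_a(T)$ to be within $K_\eta\sqrt\delta$ of $0$ or $1$. The second test makes the set of indices with value near $1$ nonempty, and the third makes these sets disjoint. A largest family therefore has exactly one member for each component, and that member selects this component alone.

If $T$ selects $a$, put $\Pi=3T^2-2T^3$. The function $3z^2-2z^3$ fixes $0$ and $1$ and has zero derivative at both. Hence (13) gives

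$$\hat E[\Pi^+f]=w_a\int fq_a+O(K_\eta\delta).$$

So $\hat w_a=J(\Pi)$ has error at most $K_\eta\delta$, and $f\mapsto\hat E[\Pi^+f]/\hat w_a$ is $K_\eta\delta$-accurate for $q_a$. Theorem 1 now recovers $\theta_a$ within $K_\eta\delta$. This proves (i).

**Removing the separation.** Set $\eta_0=\varepsilon/(9k)$ and $\eta_{j+1}=(\eta_j/(dB))^{C_1}$ for $0\le j\le2k^2$, where $C_1$ is a large constant. Estimate the moments to accuracy $\eta_{2k^2+1}$. Call $j$ *good* if no weight and no pairwise parameter distance lies in $(\eta_{j+1},\eta_j]$. There are at most $k^2$ such numbers, so more than half of the indices are good.

For good $j$, move all weights of size at most $\eta_{j+1}$ to the heaviest component. Among the remaining components, being within distance $\eta_{j+1}$ is an equivalence relation, because $2\eta_{j+1}\le\eta_j$. Merge each class into one of its members. The resulting mixture is $\eta_j$-separated and is within transport distance $(k+1)\eta_{j+1}$ of the original. By Lemma 1(a), our functional is $K\eta_{j+1}$-accurate for it.

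For every $j$, run the preceding algorithm with $\eta=\eta_j$ and $\delta=K\eta_{j+1}$. Discard runs that fail or return nonpositive weights, and normalize the weights in the others. If $C_1$ is large enough, every good run has errors at most $\eta_j/2$ before normalization. Its output is then within $3k\eta_0=\varepsilon/3$ of the true mixing measure.

Return an output that lies within $2\varepsilon/3$ of the outputs of more than $k^2$ runs. Every good output qualifies. Any output that qualifies is within $2\varepsilon/3$ of a good one, and hence within $\varepsilon$ of the truth. The number of scales is constant, so the total cost is $(dB/\varepsilon)^C$. □

### 4.1 Relation with Other Operator Methods

Batenkov [Bat09] recovers a differential equation for a univariate function from its moments, also by passing to the adjoint. Liu and Moitra [LM21] compose differential operators to remove all but one term from the generating function of a Gaussian mixture, and the proof of Lemma 6 follows that pattern. The norm $|\cdot|_{**}$ is a stable version of the eigenring method, which splits a differential equation using operators that preserve its solutions [Sin96]. Trying several scales and taking a vote comes from [MV10].

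The general theory of [BS10] requires moments that are polynomials in the parameters. Here the moments have no such form, and we never compute those of a candidate model. Only the annihilating operators depend polynomially on $\theta$. Ordinary score matching is also nearly blind to the weights of distant components [WK20], whereas the operator $\Pi$ expresses each weight as the mean of a polynomial in the noisy data.

## 5 Conclusion

Unknown Gaussian noise costs only polynomial factors when learning a polynomial energy in the interior of its parameter space. A mixture of a fixed number of such models can also be learned in polynomial time, with a different unknown noise in each component. Neither algorithm evaluates a partition function or samples from a model.

Three directions remain. The exponents have not been optimized, and those in Theorem 2 grow rapidly with $k$. Energies on the boundary of the parameter space can have Gaussian directions, so the identifiable part of the noise must be characterized first. Finally, other noise laws lead to other posterior mean operators, and we do not know which of them permit efficient blind deconvolution.

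## Appendix

*Proof.* [Lemma 1] (a) We have

$$-x\cdot\nabla P\ge r|x|^r/B-K(1+|x|^{r-1})\ge|x|^2-K.$$

Integrating the divergence of $x|x|^{2j}p$ gives

$$\mathbb E\big[|X|^{2j}(-X\cdot\nabla P(X))\big]=(d+2j)\,\mathbb E|X|^{2j}.$$

Hence $\mathbb E|X|^{2j+2}\le K\,\mathbb E|X|^{2j}$, which bounds the moments of $X$. Their derivatives in $P$ are covariances of monomials, so they are bounded on the convex set $\Theta_B$. The moments of $Y$ are polynomials in $\Sigma$ and the moments of $X$.

(b) The inequality follows from $x\cdot\nabla P_r=rP_r$. For a unit vector $\xi$, the function $P_r(x)-\xi\cdot x$ attains its maximum, and there $\nabla P_r=\xi$. Rescale the maximizer to unit length.

(c) Let $x_0$ minimize $-P_r$ on the unit sphere, with value $c\ge1/B$. The function $-P_r-c|x|^r$ is nonnegative and vanishes at $x_0$. Its Hessian there is positive semidefinite, so $-\nabla^2P_r(x_0)\succeq crI$. □

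*Proof.* [Lemma 2] Convolution commutes with differentiation. For a Schwartz function $f$, Gaussian integration by parts gives

$$\mathbb E[(y-W)f(y-W)]=(y+\Sigma\nabla)\,\mathbb Ef(y-W).$$

These two facts prove the first identity for the generators $\nabla$ and $x+\Sigma\nabla$, and hence for all operators. In particular, $x_i+(\Sigma\nabla)_i$ and $A_i(\theta)$ act on $[Q]$ as $x_i$ and $\partial_i$ act on $Q$.

For $\deg f\le D$, Taylor's formula reads $f(0)=\sum_{|\gamma|\le D}(-x)^\gamma\partial^\gamma f(x)/\gamma!$. Applying it to $f=\partial^\beta Q/\beta!$ shows that we may take

$$M_\beta=\sum_{|\gamma|\le D}\frac{(-1)^{|\gamma|}}{\beta!\,\gamma!}(x+\Sigma\nabla)^\gamma A(\theta)^{\gamma+\beta}.\qquad\square$$

*Proof.* [Lemma 3] For $s\in\mathbb R^d$, the function

$$u(z,x)=\exp\big(zs\cdot x+\tfrac12z^2s^T\Delta s+P(x+z\Delta s)\big)$$

satisfies $\partial_zu=s\cdot(x+\Delta\nabla)u$ and $u(0,x)=e^{P(x)}$. Therefore, as formal power series in $s$,

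$$\mathcal Ue^{s\cdot x}=\exp\big(s\cdot x+\tfrac12s^T\Delta s+P(x+\Delta s)-P(x)\big).\tag{14}$$

Differentiating in $x_j$ multiplies the right side by $s_j+g_j(x+\Delta s)-g_j(x)$. Expand $g_j$ by Taylor's formula, and use $s_le^{s\cdot x}=\partial_le^{s\cdot x}$. Comparing coefficients in $s$ proves the identity for every monomial $f$. □

*Proof.* [Lemma 4] By (14), the derivative of $\mathcal Uf$ at $\Delta=0$ in the direction $V$ is $g^TV\nabla f+\frac12\operatorname{tr}(V\nabla^2f)$. For $f=g_i$, this equals $\partial_ih_V$, which gives the formula.

Let $\rho=\|\nabla(R+h_V)\|$. Since $2r-2>r$, the part of $R+h_V$ of degree $2r-2$ is $\frac12\nabla P_r^TV\nabla P_r$, and its norm is at most $K\rho$. By Lemma 1(b), $|\xi^TV\xi|\le K\rho$ for every unit $\xi$, so $\|V\|\le K\rho$. As $\|h_V\|\le K\|V\|$ and $R(0)=0$, we also have $\|R\|\le K\rho$. □

*Proof.* [Lemma 5] Let $\rho$ be the maximum in question, and assume $\rho\le1$. Below, $c$ denotes a positive constant that may decrease between occurrences.

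Put $\Delta=\Sigma_b-\Sigma_a$. The polynomial $S_a(A_{b,i}^s)$ is obtained by applying to $1$ the $s$-th power of

$$\partial_i+\partial_iP_a-(\partial_iP_b)(x+\Delta\nabla+\Delta\nabla P_a).$$

Its part of degree $s(r-1)^2$ is therefore $\big(-(\partial_iP_{b,r})(\Delta\nabla P_{a,r})\big)^s$. Evaluating on the unit sphere and using Lemma 1(b) for both components gives $\|\Delta\|\le K\rho^c$.

Replacing $\Delta$ by zero changes the polynomial by at most $K\rho^c$. Thus, with $u=\partial_i(P_a-P_b)$,

$$\|(\partial_i+u)^s1\|\le K\rho^c.$$

If $\deg u\le j$ and $u_j$ is its part of degree $j$, then the part of $(\partial_i+u)^s1$ of degree $sj$ is $u_j^s$. So $|u_j|\le K\rho^c$ on the unit ball, and $\|u_j\|\le K\rho^c$ by interpolation. Deleting $u_j$ from $u$ changes $(\partial_i+u)^s1$ by at most $K\|u_j\|$.

Repeating this for $j=r-1,\dots,0$ and for every $i$ gives $\|P_a-P_b\|\le K\rho^c$. Hence $\eta\le K\rho^c$, as required. □

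*Proof.* [Lemma 6] Start with $E=\sum_\beta Q_\beta M_\beta$, using Lemma 2 for component $a$. Then $E[Q]_a=q_a$. Treat the indices $b\ne a$ one at a time.

The current $E$ maps every $[Q']_b$ with $\deg Q'\le D$ to some $[Q'']_b$ with $\deg Q''<s$, where $s$ is a constant. For every $i$, the operator $A_{b,i}^s$ annihilates these functions. Choose $i$ by Lemma 5. Lemma 2 then gives an operator $M$ of constant degree and norm at most $K_\eta$ with $MA_{b,i}^sq_a=q_a$.

Replace $E$ by $MA_{b,i}^sE$. This removes component $b$ and preserves all earlier identities. After at most $k-1$ steps, the degree is constant and the norm is at most $K_\eta$. □
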